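# How many weak but correlated signals can be learned? Statistical and computational limits under marginal sparsity

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Covariance-insured methods find weak regression signals through their partial correlations with strong ones. We study the limits of this idea when the predictor graph is unknown. We assume a well-conditioned sub-Gaussian design, a response of bounded variance, and an effectively $k$-sparse vector of marginal covariances. If each marginally strong variable has at most $d$ neighbors, a polynomial-time estimator has squared error of order $(k+d\sqrt k)\log p/n$, whenever this is small. For $p\ge n^4$ the rate is minimax up to a factor $\sqrt{\log p}$, and up to a constant if neighbors are counted in the capped-$\ell_1$ sense. If the strong variables lie in connected components of size at most $d$, the minimax rate drops to $(k+d)\log p/n$. With at most $u$ strong variables per component, polynomial time achieves $\{k+d(u\wedge\sqrt k)\}\log p/n$. When $p\ge n^4$ and $u\wedge\sqrt k$ are powers of $n$, this is optimal up to logarithmic factors under the bipartite planted clique conjecture. In the component model, $n$ observations can therefore support nearly $n^2$ signals. For efficient procedures that allow any $u$, the conditional limit is $n^{3/2}$.

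**KEY WORDS:** covariance-insured screening, faithfulness, minimax lower bound, planted clique, weak signal detection.

## 1 Introduction

Suppose that we observe $n$ independent copies of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, where

$$y=\mathbf x^{\mathrm T}\beta+\varepsilon \tag{1}$$

and $p\ge n$. Let $\Sigma$ be the covariance matrix of $\mathbf x$, let $\Omega=\Sigma^{-1}$, and let $\gamma=\operatorname{cov}(\mathbf x,y)$. Then

$$\beta_j=\sum_{i=1}^p\Omega_{ji}\gamma_i. \tag{2}$$

Li, Hong, Ahmed and Li (2018) used (2) to detect *weak but correlated* (WBC) signals. These are coefficients below the level $\sqrt{\log p/n}$ whose variables are partially correlated with strong signals. Their statistic keeps only the terms of (2) in which $i$ is strong. It targets $\beta_j$ when the other marginal covariances are negligible, and we study that situation.

Their theory assumes fewer than $n$ signals. Their Theorem 3.1 asserts exact recovery of the WBC signals with no lower bound on their size. No procedure can achieve this, since moving one coefficient from $0$ to $1/n$ changes the law of a Gaussian sample by only $O(1/n)$ in Kullback–Leibler divergence. We therefore measure performance by estimation error, and ask how many weak signals can be learned.

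Let $\gamma$ have $k$ nonzero entries and let each row of $\Omega$ have at most $d$. Then $\beta$ can have $kd$ nonzero entries, and existing theory offers two approaches.

The first treats $\beta$ as a sparse vector and gives squared error $kd\log p/n$ (Raskutti et al., 2011). Methods that use the predictor graph, such as those of Yu and Liu (2016) and He et al. (2018), also require fewer signals than observations in their theory. Yu and Liu start from (2) with a sparse $\gamma$, as we do.

The second estimates $\gamma$ and $\Omega$ separately and multiplies them, as Shao et al. (2011) did in discriminant analysis. The operator-norm rate $d\sqrt{\log p/n}$ for sparse precision matrices (Cai et al., 2016) then leads to $(k+d^2)\log p/n$.

Neither bound is optimal. The table gives our rates in units of $\log p/n$. The conditions are in Section 3.

| Structure at the strong variables | Minimax rate | Polynomial-time rate |
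|---|---|---|
| Capped-$\ell_1$ degree at most $d$ | $k+d\sqrt k$ | $k+d\sqrt k$ |
| Degree at most $d$ | $k+d\sqrt k$, up to $\sqrt{\log p}$ | the same |
| Components of size at most $d$, each with at most $u$ strong variables | $k+d$ | $k+d(u\wedge\sqrt k)$, conditionally optimal up to logarithms |

When $k=d$, both earlier bounds are of order $k^2$. Ours are $k^{3/2}$ under a degree bound and $k$ under a component bound. The last row also concerns an assumption in the appendix of Li et al. (2018), where strong signals are placed in distinct components without loss of generality. For estimation, that assumption does not affect the minimax rate, but it removes a computational barrier.

We borrow several tools. The rows of $\Omega$ are estimated by the program of Cai et al. (2011), or by iterative hard thresholding (Blumensath and Davies, 2009). Centering a Lasso at a preliminary estimate is familiar from transfer learning (Bastani, 2021). The scale $\sqrt k$ in our lower bound comes from the mixture argument for sparse linear functionals (Collier et al., 2017); see Collier and Dalalyan (2017) for vector-valued functionals in the Gaussian sequence model. Our reduction uses the Gaussianization of Ma and Wu (2015) and the cloning of Brennan et al. (2018). Gao et al. (2017) gave a related hardness result for sparse canonical correlation.

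Section 2 describes the estimators, and Section 3 states the upper and lower bounds. Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Methods

### 2.1 Notation

Let $\mathbf X$, $\mathbf y$ and $\boldsymbol\varepsilon$ be the design matrix, response vector and error vector. Put

$$\hat\Sigma=\mathbf X^{\mathrm T}\mathbf X/n,\qquad \hat\gamma=\mathbf X^{\mathrm T}\mathbf y/n,\qquad \delta=\sqrt{\log p/n}.$$

We write $e_i$ for a coordinate vector, $1_{\mathcal A}$ for the indicator vector of a set $\mathcal A$, and $\omega_i=\Omega e_i$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. For a symmetric matrix $M$, let $M_{\mathcal A}$ be its principal submatrix on $\mathcal A$, and let $\|M\|_{(d)}=\max_{|\mathcal A|\le d}\|M_{\mathcal A}\|$.

The graph of $M$ joins $i\ne j$ when $M_{ij}\ne0$. The graphs of $\Sigma$ and $\Omega$ have the same connected components.

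A number $K\ge3$ is fixed throughout. The positive constants $c$ and $C$ depend only on $K$ and may change from line to line.

### 2.2 Strong and weak variables

We call the variables in

$$\mathcal S=\{i:|\gamma_i|>\delta\}$$

*strong*. Li et al. (2018) define strength through $\beta$, and then use a faithfulness condition to identify the strong signals with the largest marginal covariances. We work with the marginal covariances directly. By (2), a neighbor of $\mathcal S$ in the graph of $\Omega$ may have a nonzero coefficient even when its marginal covariance is zero.

### 2.3 Covariance-insured estimators

The first estimator has three steps and one tuning parameter $\lambda$.

**Step 1 (Marginal screening).** Set $\hat{\mathcal S}=\{i:|\hat\gamma_i|>2\lambda\}$ and $\tilde\gamma_i=\hat\gamma_i1(i\in\hat{\mathcal S})$.

**Step 2 (Covariance insurance).** For $i\in\hat{\mathcal S}$, let $\hat\omega_i$ minimize $\|w\|_1$ subject to $\|\hat\Sigma w-e_i\|_\infty\le\lambda$. Take $\hat\omega_i=0$ if this is infeasible. Form

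$$\tilde\beta=\sum_{i\in\hat{\mathcal S}}\tilde\gamma_i\hat\omega_i. \tag{3}$$

This is the statistic of Li et al. (2018) with a different estimate of $\Omega$.

**Step 3 (Shrinkage).** Take

$$\hat\beta^{\mathrm D}\in\arg\min_b\Big\{\frac1{2n}\|\mathbf y-\mathbf Xb\|^2+2\lambda\|b-\tilde\beta\|_1\Big\}. \tag{4}$$

The errors of the $\hat\omega_i$ can reinforce one another in (3). Step 3 corrects the coordinates where they do.

The other two estimators are designed for small components. Both begin with Step 1.

**Iterative version.** Let $L=\lceil K^2\log(1/\delta)\rceil$. Form disjoint batches of $n_\ell=\lfloor n/(2\ell^2)\rfloor$ observations, $1\le\ell\le L$, with sample covariance matrices $\hat\Sigma^{(\ell)}$. For each $i\in\hat{\mathcal S}$, start from $w=0$. For $\ell=L,L-1,\dots,1$, update

$$w\leftarrow\Pi\,H_{\ell\lambda}\big\{w+K^{-1}(e_i-\hat\Sigma^{(\ell)}w)\big\}. \tag{5}$$

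Here $H_a$ sets entries of magnitude at most $a$ to zero, and $\Pi$ projects onto the Euclidean ball of radius $K$. Define $\hat\beta^{\mathrm I}$ by (3), with the last iterate as $\hat\omega_i$.

**Exhaustive version.** Consider the symmetric matrices $M$ with eigenvalues in $[1/K,K]$ in whose graph every element of $\hat{\mathcal S}$ lies in a component of size at most $d$. Let $\tilde\Sigma$ minimize $\|M-\hat\Sigma\|_{(d)}$ among them. Set $\hat\beta^{\mathrm E}=\tilde\Sigma^{-1}\tilde\gamma$.

### 2.4 Choice of the tuning parameter

We take $\lambda=C_0\delta$, where $C_0\ge1$ is a sufficiently large constant depending on $K$. The estimators $\hat\beta^{\mathrm D}$ and $\hat\beta^{\mathrm I}$ run in polynomial time and do not use $k$, $d$ or $u$. The estimator $\hat\beta^{\mathrm E}$ uses $d$ and searches over partitions.

## 3 Asymptotic properties

Let $k$, $d$ and $u\le k\wedge d$ be positive integers. We use the following conditions.

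**(B1)** $E\mathbf x=0$, $E\exp(a^{\mathrm T}\mathbf x)\le\exp(K\|a\|^2/2)$ for all $a$, and $\lambda_{\min}(\Sigma)\ge1/K$.

**(B2)** The error $\varepsilon$ is independent of $\mathbf x$, with $E\varepsilon=0$ and $E\varepsilon^4\le K$. Also $\operatorname{var}(y)\le1$.

**(B3)** Marginal sparsity: $\sum_j\min(1,\gamma_j^2/\delta^2)\le k$.

**(B4)** For each $i\in\mathcal S$, $\sum_j\min(1,|\Omega_{ij}|/\delta)\le d$.

**(B5)** For each $i\in\mathcal S$, the vector $\omega_i$ has at most $d$ nonzero entries.

**(B6)** Each component of the graph of $\Omega$ that meets $\mathcal S$ has at most $d$ variables, of which at most $u$ belong to $\mathcal S$.

Conditions (B1) and (B2) correspond to the design and moment assumptions of Li et al. (2018), with a normalization of $y$. They imply $\lambda_{\max}(\Sigma)\le K$ and $\|\beta\|^2,\|\gamma\|^2\le K$. In particular, the excess prediction error $(\hat\beta-\beta)^{\mathrm T}\Sigma(\hat\beta-\beta)$ is within a factor $K$ of $\|\hat\beta-\beta\|^2$. Every bound below thus applies to both estimation and prediction.

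Condition (B3) holds if $\gamma$ has at most $k$ nonzero entries, and it also permits small marginal covariances elsewhere. It is not implied by the faithfulness assumption of Li et al., which only orders the marginal covariances. Condition (B4) is capped-$\ell_1$ sparsity (Zhang and Zhang, 2014). Condition (B6) is their bound on component sizes, with the extra parameter $u$. Taking $u=k\wedge d$ imposes no further restriction.

Let $\mathcal D^*(k,d)$, $\mathcal D(k,d)$ and $\mathcal C(k,d,u)$ be the classes defined by (B1)–(B3) together with (B4), (B5) and (B6), respectively. Then $\mathcal C\subset\mathcal D\subset\mathcal D^*$. The graph is unknown in every class, and no lower bound is placed on its nonzero entries.

**Theorem 3.1.** *Let $p\ge n$. In each of the following cases, if $\psi\le c$, then $\|\hat\beta-\beta\|^2\le C\psi$ with probability at least $1-C/n$, uniformly over the class.*

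*(a) The class $\mathcal D^*(k,d)$, with $\hat\beta=\hat\beta^{\mathrm D}$ and $\psi=(k+d\sqrt k)\delta^2$.*

*(b) The class $\mathcal C(k,d,u)$, with $\hat\beta=\hat\beta^{\mathrm I}$ and $\psi=(k+du)\delta^2$.*

*(c) The class $\mathcal C(k,d,u)$, with $\hat\beta=\hat\beta^{\mathrm E}$ and $\psi=(k+d)\delta^2$.*

The next result applies to all estimators, whatever their running time.

**Theorem 3.2.** *Let $p\ge n^4$, $d\ge2$ and $(k+d)\delta^2\le1$, and let $n$ exceed an absolute constant. For every estimator $\hat\beta$ and each class below, the class contains a Gaussian model, with at most $k$ nonzero marginal covariances, under which $P(\|\hat\beta-\beta\|^2\ge c\psi)\ge1/3$.*

*(a) For $\mathcal C(k,d,1)$, $\psi=(k+d)\delta^2$.*

*(b) For $\mathcal D^*(k,d)$, $\psi=1\wedge(k+d\sqrt k)\delta^2$.*

*(c) For $\mathcal D(k,d)$, $\psi=1\wedge\{(k+d)\delta^2+d\sqrt{k\log p}/n\}$.*

Thus $\hat\beta^{\mathrm E}$ and $\hat\beta^{\mathrm D}$ are rate optimal over $\mathcal C$ and $\mathcal D^*$, respectively. Over $\mathcal D$, the estimator $\hat\beta^{\mathrm D}$ is optimal up to a factor $\sqrt{\log p}$.

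To compare efficient estimators we use the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**(BPC)** Consider a bipartite graph with sides of sizes $k_1$ and $p_1$, whose edges are present independently with probability $1/2$. Under the alternative, all edges between uniformly chosen sets of $t$ and $m$ vertices on the two sides are added. Suppose that $k_1$ and $p_1$ are polynomially related, $t=o(\sqrt{k_1})$ and $m=o(\sqrt{p_1})$. Then no randomized polynomial-time test has both error probabilities tending to zero.

In (BPC) and below, algorithms are given the size parameters, compute with real numbers, and can draw normal variables.

**Theorem 3.3.** *Assume (BPC). Let $n^4\le p\le n^{O(1)}$, $(k+d)\delta^2\le1$, and $u\wedge\sqrt k\ge n^{a}$ for some fixed $a>0$. If*

$$\psi_n=o\Big(1\wedge\frac{d\,(u\wedge\sqrt k)}{n\log n}\Big),$$

*then no randomized polynomial-time estimator satisfies $\sup_{\mathcal C(k,d,u)}P(\|\hat\beta-\beta\|^2>\psi_n)\to0$.*

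Together with Theorem 3.2(a), this matches the better of parts (a) and (b) of Theorem 3.1 up to a factor of order $\log^2n$.

Call an estimator *consistent* over a class if its squared error tends to zero in probability, uniformly over the class. Substitution in the three theorems gives the following.

**Corollary 3.4.** *Let $p=n^q$ for a fixed integer $q\ge4$. Let $k=\lfloor n^a\rfloor$ and $d=\lfloor n^b\rfloor$ with $a,b\in(0,1)$.*

*(a) Over $\mathcal C(k,d,k\wedge d)$ a consistent estimator exists. Over $\mathcal C(k,d,1)$ a consistent polynomial-time estimator exists.*

*(b) If $b+a/2<1$, a polynomial-time estimator is consistent over $\mathcal D(k,d)$, and hence over $\mathcal C(k,d,k\wedge d)$.*

*(c) If $b+a/2>1$, no estimator is consistent over $\mathcal D(k,d)$. Under (BPC), no polynomial-time estimator is consistent over $\mathcal C(k,d,k\wedge d)$.*

The $k$ strong variables can generate $kd\asymp n^{a+b}$ signals. The supremum of $a+b$ is $2$ in part (a) and $3/2$ in part (b).

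## 4 Examples

For any $\tau>0$, a bound on the squared error also controls detection. Count the indices with $\beta_j=0$ and $|\hat\beta_j|\ge\tau/2$, together with those with $|\beta_j|\ge\tau$ and $\operatorname{sign}(\beta_j)\hat\beta_j<\tau/2$. Each contributes at least $\tau^2/4$ to the squared error, so

$$\text{number of detection errors}\le4\|\hat\beta-\beta\|^2/\tau^2. \tag{6}$$

**Example 1 (Signals far below $n^{-1/2}$).** Let $p=n^4$ and $k=d=\lfloor n^a\rfloor$ with $1/2<a<1$. Let the graph of $\Omega$ consist of $k$ stars with $d-1$ leaves each, together with isolated vertices. Give $\Omega$ unit diagonal and entries $-1/(2\sqrt{d-1})$ on the edges. Let $\gamma$ equal $1/(2\sqrt k)$ at the centers and zero elsewhere. Take $\mathbf x$ Gaussian and $\varepsilon\sim N(0,1/2)$. This model lies in $\mathcal C(k,d,1)$.

By (2), each leaf is a WBC signal of magnitude

$$\tau=\frac1{4\sqrt{k(d-1)}}\asymp n^{-a}.$$

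There are about $n^{2a}\gg n$ leaves, and their squared coefficients sum to $1/16$. Omitting them therefore costs a constant in prediction error. Both earlier bounds in Section 1 diverge. By Theorem 3.1(b) and (6), thresholding $\hat\beta^{\mathrm I}$ at $\tau/2$ makes errors numbering only a fraction $O_P(n^{a-1}\log n)$ of the signals. As $a$ approaches one, these signals are nearly as small as $1/n$.

**Example 2 (Shared components).** Keep $p$, $k$ and $d$ as above, but allow strong variables to share components. Consistency remains possible for every $a<1$. It is attained in polynomial time for $a<2/3$. Under (BPC), it is unattainable in polynomial time for $a>2/3$. The difficult models in the proof of Theorem 3.3 have slightly fewer than $\sqrt k$ strong variables per nontrivial component.

## 5 Discussion

Under marginal sparsity, the design itself carries information about the weak coefficients. This is why their number can greatly exceed the sample size. The usable amount of information depends on whether degrees or components are bounded, and on how many strong variables share a component.

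Condition (B3) is a real restriction: it says that most weak signals act as suppressor variables. Its cost cannot be avoided, since the term $k\delta^2$ in Theorem 3.2 already arises from $k$ small marginal covariances with $\Sigma=I$.

We have not closed the factor $\sqrt{\log p}$ for $\mathcal D$, or the logarithmic factors in the computational bound. Our rates are worst-case rates under $\operatorname{var}(y)\le1$, and they do not describe the gain when the noise variance tends to zero. The tuning constant is theoretical, and we have not studied finite-sample performance.

## 6 Appendix

### 6.1 Upper bounds

We use the following covariance inequality (Vershynin, 2018, Theorem 4.6.1, applied after whitening). Under (B1), fix a subspace $V$ of dimension $q$. With probability at least $1-2e^{-x}$,

$$|a^{\mathrm T}(\hat\Sigma-\Sigma)b|\le C\|a\|\|b\|\Big(\sqrt{\frac{q+x}n}+\frac{q+x}n\Big)\quad\text{for all }a,b\in V. \tag{7}$$

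**Lemma 6.1.** *Assume (B1)–(B3), $p\ge n$ and $(k+d)\delta^2\le c$. With probability at least $1-C/n$, the following all hold.*

*(i) The quantities $\|\mathbf X^{\mathrm T}\boldsymbol\varepsilon/n\|_\infty$, $\|\hat\gamma-\gamma\|_\infty$ and $\max_i\|\hat\Sigma\omega_i-e_i\|_\infty$ are at most $\lambda$.*

*(ii) $\|\hat\Sigma-\Sigma\|_{(d)}\le C\sqrt d\,\delta$.*

*(iii) $\|v\|^2\le C(v^{\mathrm T}\hat\Sigma v+\delta^2\|v\|_1^2)$ for all $v$.*

*(iv) $v^{\mathrm T}\hat\Sigma v\le C\|v\|^2$ for all $v$ in the span of $\beta$ and $\{\omega_i:i\in\mathcal S\}$.*

*Proof.* By Chebyshev's inequality, $\|\boldsymbol\varepsilon\|^2\le2n$ with probability at least $1-K/n$. Given such an $\boldsymbol\varepsilon$, each entry of $\mathbf X^{\mathrm T}\boldsymbol\varepsilon/n$ is sub-Gaussian with variance proxy $2K/n$. Also,

$$\hat\gamma-\gamma=(\hat\Sigma-\Sigma)\beta+\mathbf X^{\mathrm T}\boldsymbol\varepsilon/n,\qquad \hat\Sigma\omega_i-e_i=(\hat\Sigma-\Sigma)\omega_i.$$

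Part (i) follows from (7) with $q\le2$ and $x=4\log p$, and a union bound.

For any integer $q\le\delta^{-2}$, apply (7) with $x=(q+2)\log p$ to each of the at most $p^q$ coordinate subspaces of dimension $q$. This gives $\|\hat\Sigma-\Sigma\|_{(q)}\le C\sqrt q\,\delta$ with probability at least $1-2p^{-2}$, which proves (ii).

For (iii), take $m=\lfloor c_1\delta^{-2}\rfloor$, with $c_1$ so small that the same bound gives $\|\hat\Sigma-\Sigma\|_{(2m)}\le1/(4K)$. We use the standard blocking argument (see Loh and Wainwright, 2012). Split $v$ into blocks $v^{(l)}$ of $m$ coordinates, in decreasing order of magnitude. Then $\sum_l\|v^{(l)}\|\le\|v\|+\|v\|_1/\sqrt m$, so

$$|v^{\mathrm T}(\hat\Sigma-\Sigma)v|\le\frac1{2K}\Big(\|v\|^2+\frac{\|v\|_1^2}m\Big).$$

Combining this with $v^{\mathrm T}\Sigma v\ge\|v\|^2/K$ proves (iii).

The subspace in (iv) is nonrandom and has dimension at most $k+1$. Apply (7) with $x=\log p$. □

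**Proof of Theorem 3.1.** We work on the event of Lemma 6.1.

If $i\in\hat{\mathcal S}$, then $|\gamma_i|>\lambda\ge\delta$, so $\hat{\mathcal S}\subset\mathcal S$. Moreover, $|\tilde\gamma_i|\le2|\gamma_i|$ and $|\tilde\gamma_i-\gamma_i|\le3(|\gamma_i|\wedge\lambda)$ for every $i$. Put $\beta^\circ=\Omega\tilde\gamma$ and $r=\beta-\beta^\circ$. By (B3),

$$\|\tilde\gamma\|\le C,\qquad\|\tilde\gamma\|_1\le C\sqrt k,\qquad\|r\|^2\le Ck\delta^2. \tag{8}$$

It remains to bound $\|\hat\beta-\beta^\circ\|$ in each case.

*Part (a).* Fix $i\in\hat{\mathcal S}$. Put $h=\hat\omega_i-\omega_i$ and $\mathcal T=\{j:|\Omega_{ij}|\ge\delta\}$. By (B4), $|\mathcal T|\le d$ and $\|(\omega_i)_{\mathcal T^c}\|_1\le d\delta$. Since $\omega_i$ is feasible in Step 2, we have $\|\hat\omega_i\|_1\le\|\omega_i\|_1$ and $\|\hat\Sigma h\|_\infty\le2\lambda$. Hence

$$\|h\|_1\le2\sqrt d\,\|h\|+2d\delta,\qquad h^{\mathrm T}\hat\Sigma h\le2\lambda\|h\|_1.$$

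With Lemma 6.1(iii), these give

$$\|h\|_1^2\le Cd\delta\|h\|_1+Cd\delta^2\|h\|_1^2+8d^2\delta^2.$$

As $d\delta^2\le c$, it follows that $\|h\|_1\le Cd\delta$. By (8), the vector $g=\beta^\circ-\tilde\beta$ then satisfies $\|g\|_1\le Cd\sqrt k\,\delta$.

Let $v=\hat\beta^{\mathrm D}-\beta^\circ$. Comparing the objective in (4) at $\hat\beta^{\mathrm D}$ and at $\beta^\circ$ gives

$$\frac{\|\mathbf X(v-r)\|^2}{2n}+2\lambda\|v+g\|_1\le\frac{\|\mathbf Xr\|^2}{2n}+\frac{\boldsymbol\varepsilon^{\mathrm T}\mathbf Xv}n+2\lambda\|g\|_1.$$

The vector $r$ lies in the subspace of Lemma 6.1(iv), so $\|\mathbf Xr\|^2/n\le Ck\delta^2$. Using Lemma 6.1(i) and the triangle inequality,

$$\frac{\|\mathbf X(v-r)\|^2}{2n}+\lambda\|v\|_1\le\frac{\|\mathbf Xr\|^2}{2n}+4\lambda\|g\|_1\le C\psi.$$

Thus $v^{\mathrm T}\hat\Sigma v\le C\psi$ and $\delta\|v\|_1\le C\psi$. Lemma 6.1(iii) gives $\|v\|^2\le C(\psi+\psi^2)\le C\psi$.

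*Part (b).* Run (5) for every $i\in\mathcal S$. Since $\delta$ is small, $L\delta\le1/2$, and so $n_\ell\ge n/(4\ell^2)\ge\log p$. The iterate $w$ entering step $\ell$ is independent of batch $\ell$ and has $\|w\|\le K$. Apply (7) conditionally on $w$, with $x=5\log p$, and take a union bound. With probability at least $1-2p^{-2}$,

$$K^{-1}\|(\hat\Sigma^{(\ell)}-\Sigma)w\|_\infty\le\ell\lambda\quad\text{at all steps and for all }i\in\mathcal S.$$

Suppose that $w$ is supported on the component of $i$, as is true initially. The population update

$$w+K^{-1}(e_i-\Sigma w)=\omega_i+(I-\Sigma/K)(w-\omega_i)$$

is supported on the same component. Thresholding therefore removes every coordinate outside it. Each coordinate inside it differs from the population update by at most $2\ell\lambda$. The projection $\Pi$ preserves the support and does not increase the distance to $\omega_i$, because $\|\omega_i\|\le K$. With $\kappa=1-K^{-2}$, we obtain

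$$\|w_{\rm new}-\omega_i\|\le\kappa\|w-\omega_i\|+2\ell\lambda\sqrt d.$$

By induction, $\hat\omega_i$ is supported on the component of $i$, and

$$\|\hat\omega_i-\omega_i\|\le K\kappa^L+2\lambda\sqrt d\sum_{\ell\ge1}\ell\kappa^{\ell-1}\le C\sqrt d\,\delta.$$

A component $\mathcal V$ contains at most $u$ elements of $\hat{\mathcal S}$. By the Cauchy–Schwarz inequality,

$$\|(\hat\beta^{\mathrm I}-\beta^\circ)_{\mathcal V}\|^2\le Cd\delta^2\,\|\tilde\gamma_{\mathcal V}\|_1^2\le Cdu\delta^2\,\|\tilde\gamma_{\mathcal V}\|^2.$$

Summing over components and using (8) proves (b).

*Part (c).* The true $\Sigma$ is feasible, so $D=\Sigma-\tilde\Sigma$ satisfies $\|D\|_{(d)}\le C\sqrt d\,\delta$. Let $\mathcal H$ and $\tilde{\mathcal H}$ be the unions of the components of $\Sigma$ and $\tilde\Sigma$ that meet $\hat{\mathcal S}$. Write $P_a$ and $\tilde P_b$ for the coordinate projections onto these components. Put $\mathcal I=\mathcal H\cap\tilde{\mathcal H}\supset\hat{\mathcal S}$.

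For $j\in\mathcal I$, the column $De_j$ is supported on the union of the two components containing $j$. By inclusion–exclusion, every $z$ supported on $\mathcal I$ satisfies

$$Dz=\Big(\sum_aP_aDP_a+\sum_b\tilde P_bD\tilde P_b-\sum_{a,b}P_a\tilde P_bDP_a\tilde P_b\Big)z.$$

Each of the three sums is block diagonal, with blocks of size at most $d$. Hence $\|Dz\|\le3\|D\|_{(d)}\|z\|$.

Choose $z$ supported on $\mathcal I$ with $z_{\mathcal I}=\Sigma_{\mathcal I}^{-1}\tilde\gamma_{\mathcal I}$. Then $\|z\|\le C$. The vector $\Sigma z-\tilde\gamma$ vanishes on $\mathcal I$ and outside $\mathcal H$. On $\mathcal H\setminus\mathcal I$ it equals $Dz$, since $\tilde\Sigma z$ and $\tilde\gamma$ vanish there. Therefore

$$\|\Sigma z-\tilde\gamma\|\le\|Dz\|,\qquad\|\tilde\Sigma z-\tilde\gamma\|\le2\|Dz\|.$$

Multiplying by $\Omega$ and $\tilde\Sigma^{-1}$, respectively, gives $\|\hat\beta^{\mathrm E}-\beta^\circ\|\le3K\|Dz\|\le C\sqrt d\,\delta$. □

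### 6.2 Information lower bounds

Throughout this subsection, $\eta=1/200$, the design is Gaussian, and $\varepsilon\sim N(0,1/2)$. The assumptions of Theorem 3.2 imply $k,d\le n$.

Each construction uses $N\le n^2$ disjoint pools of indices in $\{k+1,\dots,p\}$, each of size at least $p^{1/3}$. These exist because $p\ge n^4$. An index $J_\ell$ is drawn uniformly from pool $\ell$, independently of all other choices. On that pool, $\beta$ has magnitude $\tau$ at $J_\ell$ and vanishes elsewhere.

**Lemma 6.2.** *Suppose that for every $\ell$ there is side information, independent of $J_\ell$, with the following property. Outside an event of probability $1/4$ determined by the side information, there is a law $Q$ such that $\mathrm{KL}(P_j\|Q)\le(\log p)/20$ for all $j$ in pool $\ell$. Here $P_j$ is the law of the data given the side information and $J_\ell=j$. Then, for large $n$, every estimator satisfies*

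$$P(\|\hat\beta-\beta\|^2\ge N\tau^2/8)\ge1/3$$

*under the prior.*

*Proof.* Let $\hat J_\ell$ maximize $|\hat\beta_j|$ over pool $\ell$. By Fano's inequality,

$$P(\hat J_\ell=J_\ell)\le\frac14+\frac{(\log p)/20+\log2}{(\log p)/3}\le\frac12.$$

If $\hat J_\ell\ne J_\ell$, the squared error on that pool is at least $\hat\beta_{J_\ell}^2+(\tau-|\hat\beta_{J_\ell}|)^2\ge\tau^2/2$. The number of such pools lies in $[0,N]$ and has mean at least $N/2$. It is therefore at least $N/4$ with probability at least $1/3$. □

**Proof of Theorem 3.2.** We obtain each term of $\psi$ separately. This suffices because the classes are nested and $\psi$ has at most three terms.

*The term $k\delta^2$.* Take $\Sigma=I$, $N=k$, $\tau^2=\eta\delta^2$ and $\beta=\tau\sum_\ell e_{J_\ell}$. These models lie in $\mathcal C(k,d,1)$. Reveal the other indices, and let $Q$ be the model with the $\ell$th coefficient removed. The divergence is $n\tau^2=\eta\log p$. Lemma 6.2 gives the bound $\eta k\delta^2/8$.

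*A construction for the other terms.* Let $1\le t\le s\le k$, $\mathcal A=\{1,\dots,s\}$ and $\gamma=1_{\mathcal A}/(2\sqrt s)$. Given $t$-subsets $\mathcal T_1,\dots,\mathcal T_N$ of $\mathcal A$, set

$$\Omega=I-\rho\sum_{\ell=1}^N\big(1_{\mathcal T_\ell}e_{J_\ell}^{\mathrm T}+e_{J_\ell}1_{\mathcal T_\ell}^{\mathrm T}\big).$$

Then

$$\beta=\Omega\gamma=\gamma-\tau\sum_\ell e_{J_\ell},\qquad\tau=\frac{\rho t}{2\sqrt s}.$$

Suppose that each element of $\mathcal A$ belongs to at most $D\ge1$ of the sets, and that $\rho^2tD\le\eta$. The off-diagonal block of $\Omega$ has row sums at most $\rho D$ and column sums at most $\rho t$ in absolute value. Its norm is thus at most $\rho\sqrt{tD}\le1/2$. Also $\beta^{\mathrm T}\Sigma\beta=\gamma^{\mathrm T}\Omega\gamma=1/4$. Hence (B1)–(B3) hold, and $\mathcal S\subset\mathcal A$.

We use three choices of parameters, each satisfying $\rho^2tD\le\eta$.

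1. Take $s=t=1$, $N=D=d-1$ and $\rho^2=\eta\delta^2$. The graph is a star, so the model lies in $\mathcal C(k,d,1)$. Here $N\tau^2\ge cd\delta^2$.

2. Take $s=t=k$, $N=D=\lfloor(d-1)\sqrt k\wedge\delta^{-2}\rfloor$ and $\rho^2=\eta\delta^2/k$. The sum in (B4) is at most $1+N\rho/\delta\le d$, so the model lies in $\mathcal D^*(k,d)$. Here $N\tau^2\ge c(1\wedge d\sqrt k\,\delta^2)$.

3. For part (c), we may assume $k\ge\log p$ and $d\ge\sqrt{k\log p}$. Otherwise $d\sqrt{k\log p}/n\le(k+d)\delta^2$ and part (a) suffices. Take
$$s=k,\quad t=\Big\lfloor\frac{\sqrt{k\log p}}2\Big\rfloor,\quad N=\Big\lfloor\frac{kd}{16t}\Big\rfloor,\quad D=d-1,\quad\rho^2=\frac{\eta}{\max(n,dt)}.$$
Draw the $\mathcal T_\ell$ independently and uniformly, conditioned on each element lying in at most $d-1$ of them. The model lies in $\mathcal D(k,d)$. Here $N\tau^2\ge cdt\rho^2\ge c(1\wedge d\sqrt{k\log p}/n)$.

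It remains to verify the hypothesis of Lemma 6.2. Fix $\ell$, and reveal all pairs $(J_{\ell'},\mathcal T_{\ell'})$ with $\ell'\ne\ell$.

In the third choice, consider the event that each element lies in at most $d-2$ of the revealed sets. Before conditioning, its complement has probability at most

$$k\Big\{\frac{eNt}{k(d-1)}\Big\}^{d-1}\le k\,4^{-(d-1)}=o(1),$$

because $d\ge\log p$. This event is contained in the conditioning event, so conditioning can only increase its probability. On this event, $\mathcal T_\ell$ is a uniform $t$-subset given the revealed pairs. In the first two choices, $\mathcal T_\ell=\mathcal A$.

*The divergence.* Let $Q$ be the model with the $\ell$th term removed from $\Omega$ and $\beta$, and let $\Omega_0$ be its precision matrix. Given $J_\ell=j$, the conditional law of $\mathbf y$ given $\mathbf X$ does not depend on $\mathcal T_\ell$. Its mean differs from that under $Q$ by $\tau$ times column $j$ of $\mathbf X$, whose entries have variance at most 2. The chain rule and Jensen's inequality give

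$$\mathrm{KL}(P_j\|Q)\le2n\tau^2+\log E_{\mathcal T,\mathcal T'}E_Q(\Lambda_{\mathcal T}\Lambda_{\mathcal T'}). \tag{9}$$

Here $\mathcal T$ and $\mathcal T'$ are independent copies of $\mathcal T_\ell$, and $\Lambda_{\mathcal T}$ is the likelihood ratio of $\mathbf X$ relative to $Q$.

Let $W_0$ have the revealed vectors $\rho1_{\mathcal T_{\ell'}}$ as columns. Then

$$M=(\Omega_0^{-1})_{\mathcal A}=(I-W_0W_0^{\mathrm T})^{-1}=\sum_{l\ge0}(W_0W_0^{\mathrm T})^l.$$

The matrix $W_0W_0^{\mathrm T}$ has nonnegative entries and row sums at most $\rho^2tD\le\eta$. So $M$ is symmetric, with nonnegative entries and row sums at most 2.

Since $\Omega_0e_j=e_j$, a Schur complement shows that, for $w$ supported on $\mathcal A$,

$$\det(\Omega_0-we_j^{\mathrm T}-e_jw^{\mathrm T})=(1-w^{\mathrm T}Mw)\det\Omega_0.$$

The matrix on the left is positive definite when $w^{\mathrm T}Mw<1$. Put

$$\alpha=\rho^21_{\mathcal T}^{\mathrm T}M1_{\mathcal T},\qquad\alpha'=\rho^21_{\mathcal T'}^{\mathrm T}M1_{\mathcal T'},\qquad z=\rho^21_{\mathcal T}^{\mathrm T}M1_{\mathcal T'}.$$

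All three lie in $[0,2\rho^2t]$, so $\alpha+\alpha'+2z\le8\eta<1/2$. Gaussian integration gives

$$E_Q(\Lambda_{\mathcal T}\Lambda_{\mathcal T'})=\Big\{\frac{(1-\alpha)(1-\alpha')}{1-\alpha-\alpha'-2z}\Big\}^{n/2}\le\exp(n\alpha\alpha'+2nz)\le\exp(4n\rho^4t^2+2nz). \tag{10}$$

In the first two choices, the last exponent is at most $8n\rho^2t=8\eta\log p$. Also $2n\tau^2=(\eta/2)\log p$.

In the third choice, add a nonnegative diagonal matrix to $M/2$ to make it doubly stochastic. By Birkhoff's theorem, the result is a convex combination of permutation matrices. For every permutation $\pi$, the set $\pi\mathcal T'$ is uniform and independent of $\mathcal T$. Since $n\rho^2\le\eta$, Jensen's inequality gives

$$Ee^{2nz}\le Ee^{4\eta|\mathcal T\cap\mathcal T'|}\le\Big\{1+\frac tk(e^{4\eta}-1)\Big\}^t\le e^{8\eta t^2/k}\le p^{2\eta}.$$

The second inequality uses the fact that a hypergeometric moment generating function is bounded by the corresponding binomial one (Hoeffding, 1963, Theorem 4). The other terms in (9) and (10) satisfy $4n\rho^4t^2\le\eta^2k\delta^2\le\eta^2$ and $2n\tau^2\le(\eta/8)\log p$.

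In all three cases, (9) is at most $9\eta\log p<(\log p)/20$. Lemma 6.2 completes the proof. □

### 6.3 Computational lower bound

**Proof of Theorem 3.3.** Suppose that such an estimator exists. Choose integers $t=o(u\wedge\sqrt k)$, with the ratio tending to zero so slowly that

$$t\to\infty,\qquad\psi_n=o\{1\wedge dt/(n\log n)\}. \tag{11}$$

Let $m=\lfloor d/2\rfloor$, $k_1=\lfloor k/2\rfloor$ and $p_1=\lfloor p/2\rfloor$. For large $n$, we have $t\le u$ and $t\le m$. The parameters $(k_1,p_1,t,m)$ satisfy the requirements of (BPC). We construct a polynomial-time test for that problem.

*Step 1: two Gaussian copies.* Put $R=3\sqrt{\log n}$ and $\mu_0=1/(2R)$. Let $\phi$ be the standard normal density, and let $f_1$ be the density of $N(\mu_0,1)$ conditioned on $[-R,R]$. For large $n$, $f_1/\phi\le e^{1/2}/0.9<2$. Hence $f_0=2\phi-f_1$ is a density. Both $f_0$ and $f_1$ can be sampled by rejection from $\phi$.

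Replace each edge of the input graph by a draw from $f_1$, and each non-edge by a draw from $f_0$. Unplanted entries become exactly standard normal. Treating all planted entries as $N(\mu_0,1)$ costs total variation at most

$$tm\,P\{|N(\mu_0,1)|>R\}\le2e^{1/2}n^{2-9/2}=o(1),$$

and we do so from now on.

Call the resulting matrix $G_0$. With an independent standard normal matrix $Z_0$, form $(G_0+Z_0)/\sqrt2$ and $(G_0-Z_0)/\sqrt2$. Given the planted sets, these are independent matrices with independent unit-variance normal entries. Their mean is $\mu=\mu_0/\sqrt2$ on the planted block and zero elsewhere. We apply Steps 2–4 to each copy, with independent randomness.

*Step 2: hiding the input among other blocks.* Enlarge the matrix to size $k\times(p-k)$ with independent standard normal entries. Let $B=1+\lfloor k/(2t)\rfloor$, so that $k/(2t)\le B\le k/t$. Add $\mu$ to $B-1$ blocks of size $t\times m$, with disjoint row sets and disjoint column sets, using only new rows and columns. There is room because $(B-1)t\le k/2$ and $(B-1)m\le n^2$. Then permute the rows and the columns uniformly at random.

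The result is $G=\mu A+Z_1$. Here $A$ is the indicator matrix of the blocks, and $Z_1$ is a standard normal matrix independent of their positions. Under the alternative there are $B$ blocks, and their ordered list is uniform over all lists of disjoint blocks. Thus, given $A$ and $Z_1$, the block that came from the input is uniform among the $B$ blocks.

*Step 3: a regression sample.* Put

$$\nu=\min\Big\{\frac1{3\sqrt n},\frac1{\mu\sqrt{tm}}\Big\},\qquad\rho=\nu\mu,\qquad\theta=\rho^2tm.$$

Then $\theta\le1$ and $\theta\asymp1\wedge dt/(n\log n)$. By (11), $\psi_n=o(\theta)$.

Draw an $n\times k$ standard normal matrix $U$. Since $k\le n$, the event $\|U\|>3\sqrt n$ has probability at most $e^{-n/2}$. On that event, stop and return the empty set. Otherwise set

$$V=\nu UG+(I-\nu^2UU^{\mathrm T})^{1/2}Z_2,$$

where $Z_2$ is a new standard normal matrix. Given $U$ and $A$, the matrix $V-\rho UA$ has independent standard normal entries.

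Independently, draw $n$ centered Gaussian pairs $(\zeta,y)\in\mathbb R^k\times\mathbb R$. Let $\operatorname{cov}(\zeta)=I$, $\operatorname{var}(y)=1$ and $\operatorname{cov}(\zeta_i,y)=b=1/(2\sqrt k)$ for each $i$. This covariance is valid because $kb^2<1$. Stack the vectors $\zeta$ as the rows of $\Xi$, and put $\mathbf X=(U+\Xi,\,V)$.

Given $A$, and up to total variation $e^{-n/2}$, the data are an independent Gaussian sample with

$$\Sigma=\begin{pmatrix}2I&W\\W^{\mathrm T}&I+W^{\mathrm T}W\end{pmatrix},\qquad\gamma=\begin{pmatrix}b\mathbf 1\\0\end{pmatrix},\qquad W=\rho A.$$

We have $\Sigma=I+(I,W)^{\mathrm T}(I,W)$ and $\|W\|^2=\theta\le1$. So the eigenvalues of $\Sigma$ lie in $[1,3]$. Each component has at most $t+m\le d$ variables, of which at most $t\le u$ are strong. The error $y-\mathbf x^{\mathrm T}\beta$ is normal, independent of $\mathbf x$, and has variance at most one. Hence the model belongs to $\mathcal C(k,d,u)$.

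On a block, $\beta$ equals some $\alpha$ at the $t$ row variables and some $-\tau$ at the $m$ column variables. The equation $\Sigma\beta=\gamma$ reads

$$2\alpha-\rho m\tau=b,\qquad\rho t\alpha=(1+\theta)\tau.$$

Therefore

$$\tau=\frac{\rho tb}{2+\theta},\qquad Bm\tau^2\ge\frac\theta{72},\qquad\psi_n=o(Bm\tau^2). \tag{12}$$

All other coefficients with index greater than $k$ are zero.

*Step 4: the test.* Run the estimator, and flag the indices $j>k$ with $|\hat\beta_j|\ge\tau/2$. If more than $2Bm$ indices are flagged, return the empty set. Otherwise undo the column permutation, and return the flagged columns that belong to the input. The two copies produce sets $\mathcal F_1$ and $\mathcal F_2$. Declare the alternative if they intersect.

*Error under the null.* The sets $\mathcal F_1$ and $\mathcal F_2$ are independent and have size at most $2Bm\le n^2/t$. The input columns are exchangeable and were randomly permuted. Each therefore belongs to $\mathcal F_2$ with the same probability, which is at most $2Bm/p_1$. Consequently,

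$$P(\mathcal F_1\cap\mathcal F_2\ne\emptyset)\le\frac{(2Bm)^2}{p_1}\le\frac{n^4}{t^2p_1}\to0.$$

*Error under the alternative.* For each copy, the squared error is at most $\psi_n$ with probability tending to one. On that event, (6) and (12) show that only $o(Bm)$ indices $j>k$ are misclassified. So at most $2Bm$ indices are flagged, and only $o(B)$ blocks have half or more of their columns missed.

Given $A$, the regression sample and the estimator's output, the input block is still uniform among the $B$ blocks. With probability tending to one, each of $\mathcal F_1$ and $\mathcal F_2$ therefore contains more than half of the planted columns. In that case they intersect.

Both error probabilities tend to zero, which contradicts (BPC). □
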